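# OPTIMAL RATES FOR PRIVATE CONDITIONAL QUANTILE FUNCTIONS THROUGH POOLED FITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private conditional quantile function answers requests at every level from one release. The recent method DP-ShareQ learns such a function by sharing one input effect across levels. Its prediction bounds assume symmetric residuals, retain the approximation cost of sharing, and have learning error of order $n^{-1/2}$ after tuning. We introduce DP-PoolQ, which makes two independent private fits and pools their predicted quantiles. The loss saved by pooling offsets the first-order cost of both sampling noise and privacy noise. With $p$ well-conditioned features and $\mu$-Gaussian differential privacy, its excess integrated pinball risk over the best bounded linear predictor at each level is $\widetilde O(p/n+p^2/(n\mu)^2)$. With arbitrary bounded features it is $\widetilde O(p/n+p/(n\mu))$. The response need only be bounded: we assume no density, symmetry, or correct specification. We prove lower bounds that match both rates up to logarithmic factors. We also show that no learner whose output stays in the linear class can attain them.

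## 1 INTRODUCTION

The users of a published forecast seldom need the same quantile. A conditional quantile function serves all of them (Koenker & Bassett, 1978), and its accuracy is measured by pinball loss averaged over levels. When the training records are sensitive, the whole function must be released within one privacy budget.

Anonymous (2027) propose DP-ShareQ for this task. It fits a curve $\phi(x)^\top\beta+d(\tau)$ with one of two learners, Joint and CDF. Their Theorems 4 and 6 bound the excess risk by the approximation cost of sharing plus a learning error. For Joint, balancing optimization against generalization gives order $n^{-1/2}$, with a privacy term of order $(n\mu)^{-1}$. For CDF, the full bound contains a regularization bias of order $\lambda$ and a stability term of order $1/(\lambda n)$, so it also gives $n^{-1/2}$. These are the usual orders in private convex optimization. The usual route to faster rates is curvature of the risk, which for pinball loss means a lower bound on the conditional density.

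We show that both orders can be squared with no assumption on the conditional law. Our learner, DP-PoolQ, splits the data in two and fits level-dependent coefficients privately on each half, using a randomly tilted objective. At a new input, it sorts the two sets of predicted quantiles into one curve. The error of each fit is bounded linearly in the distance between the fits. Pooling lowers the loss by a multiple of the square of that distance, so only second-order terms remain.

Table 1 summarizes the bounds. They remove the symmetry, unimodality, and density conditions of DP-ShareQ. They also replace its approximation cost by that of a larger class, in which quantile spacing may depend on the input.

Table 1: Learning error after tuning, up to logarithmic factors. Here $\Sigma=\mathbb E\phi(X)\phi(X)^\top$. The first two rows show only the dependence on $n$ and $\mu$.

| Learner | Comparator | Conditions beyond boundedness | Error |
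|---|---|---|---|
| Joint | Shared | Symmetric residuals | $n^{-1/2}+(n\mu)^{-1}$ |
| CDF | Shared | Symmetric unimodal residuals, bounded pooled density | $n^{-1/2}$ plus privacy terms |
| Theorem 4 | Ordered linear | $\Sigma$ invertible | $p/n+\operatorname{tr}(\Sigma^{-1})/(n\mu)^2$ |
| Theorem 6(a) | Linear at each level | None | $p/n+p/(n\mu)$ |
| Theorem 6(b) | Linear at each level | $\lambda_{\min}(\Sigma)\gtrsim 1/p$ | $p/n+p^2/(n\mu)^2$ |

## 2 LINEAR CLASSES FOR CONDITIONAL QUANTILES

We observe $n\ge2$ independent records from a distribution $P$ on $\mathcal X\times[-1,1]$. A public map $\phi:\mathcal X\to\mathbb R^p$ satisfies $\|\phi(x)\|\le1$. Norms are Euclidean or Frobenius unless marked otherwise. For a band $B=[a,1-a]$ with $0\le a<1/2$ and width $w=1-2a$, the risk is

$$\mathcal R_B(q)=\frac1w\int_B\mathbb E\rho_\tau\{Y-q(X,\tau)\}\,d\tau,\qquad \rho_\tau(t)=t(\tau-\mathbf 1\{t<0\}).$$

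The true conditional quantile function $q^*$ minimizes this risk.

Fix a public radius $b\ge1$ and let

$$\mathcal K=\{\beta:\|\beta\|\le b,\ |\phi(x)^\top\beta|\le1\text{ for all }x\in\mathcal X\}.$$

The *linear class* $\mathcal Q_{\rm lin}$ consists of the curves $\phi(x)^\top\beta(\tau)$ with measurable $\beta:B\to\mathcal K$. No regularity in $\tau$ is imposed, and the curves may cross. The *ordered class* $\mathcal Q_{\rm ord}\subset\mathcal Q_{\rm lin}$ consists of the curves that are nondecreasing in $\tau$ at every $x$. When $\phi$ contains a constant, it includes shared curves and linear location–scale curves with coefficients in $\mathcal K$. We do not assume that $q^*$ belongs to either class.

The bound of one on responses and predictions is a choice of units. If $\phi(\mathcal X)$ spans $\mathbb R^p$, John's theorem gives a public linear change of features after which $\|\phi\|\le1$ and $\sup_x|\phi(x)^\top\beta|\le1$ implies $\|\beta\|\le\sqrt p$. The choice $b=\sqrt p$ then covers every linear predictor with values in the response range.

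## 3 PRIVATE LEARNING BY POOLING TWO FITS

We use $\mu$-Gaussian differential privacy (GDP) with respect to replacing one record (Dong et al., 2022), and assume $n\mu\ge1$. Throughout, $L=\log(2npb)$, and $C,c$ denote positive absolute constants.

### 3.1 FIT: LEARNING ALL LEVELS FROM HALF OF THE DATA

Divide $B$ into $m=2^{k-1}\le n$ equal cells with midpoints $\tau_1<\dots<\tau_m$. A matrix $\theta$ with rows $\theta_1,\dots,\theta_m\in\mathcal K$ predicts the vector $v=\theta\phi(x)\in[-1,1]^m$, with one value per cell. The parameter set $\Theta$ is either $\Theta_{\rm lin}=\mathcal K^m$ or its subset $\Theta_{\rm ord}$ on which $\theta\phi(x)$ is nondecreasing for every $x$. Both are compact and convex.

**Learning objective.** Let $\ell(v,y)$ be the pinball loss, averaged over $B$, of the step curve with values $v$ on equal cells. We train with the convex surrogate

$$s(v,y)=\max_{0\le l\le m}\frac1m\sum_{j=1}^m(\mathbf 1\{j>l\}-\tau_j)(v_j-y).\tag{1}$$

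The loss $\ell(v,y)$ is the same maximum taken over all binary patterns in place of $\mathbf 1\{j>l\}$. Hence $s\le\ell$, with equality when $v$ is nondecreasing.

**Dyadic coordinates.** The $2m-1$ dyadic intervals $I\subseteq\{1,\dots,m\}$ lie on $k$ scales. Define the injective linear map $A$ by $(Av)_I=m^{-1}\sum_{j\in I}v_j$. Each set $\{l+1,\dots,m\}$ is a disjoint union of at most $k$ dyadic intervals. Let $t_l\in\{0,1\}^{2m-1}$ indicate these intervals, and put

$$g_l=t_l-\sum_{i=0}^m(\tau_{i+1}-\tau_i)t_i,\qquad \tau_0=0,\quad\tau_{m+1}=1.$$

Both terms have nonnegative entries and squared norm at most $k$, so $\|g_l\|\le G:=\sqrt{2k}$. For $u\in\mathbb R^{(2m-1)\times p}$, define

$$f(u;x,y)=\max_{0\le l\le m}\{g_l^\top u\phi(x)+(l/m-1/2)y\}.\tag{2}$$

This function is convex and $G$-Lipschitz in $u$, and $f(A\theta;x,y)=s(\theta\phi(x),y)$. Write $S_D(u)$ for its average over a dataset $D$ of size $n_0=\lfloor n/2\rfloor$, and $S_P(u)$ for its population mean. We optimize over $\mathcal C=A\Theta$.

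**Private updates.** Let $T$ be the least positive integer with $2^T\ge1200\,T^2kmp\,n^2b^2$, so that $T=O(L)$. Set

$$\kappa_t=\frac{2^{t-1}}{nb^2},\qquad\sigma=\frac{4G\sqrt T}{n_0\mu},\qquad\nu=4T^2\sigma^2=O\!\left(\frac{L^4}{n^2\mu^2}\right).\tag{3}$$

Draw one tilt $\xi=\sqrt{\nu\Lambda}\,Z$, where $\Lambda$ is a standard exponential variable and $Z$ is a standard Gaussian matrix. Starting from $z_0=0$, compute for $t=1,\dots,T$

$$u_t=\arg\min_{u\in\mathcal C}\Big\{S_D(u)-\langle\xi,u\rangle+\frac{\kappa_t}2\|u-z_{t-1}\|^2\Big\},\qquad z_t=u_t+\frac{\zeta_t}{\kappa_{t+1}},\tag{4}$$

where $\zeta_t$ has $N(0,\sigma^2)$ entries. All draws are independent. The fit returns $\widehat u=A\widehat\theta$, the Euclidean projection of $z_T$ onto $\mathcal C$. The variables $\zeta_t$ provide privacy, and the tilt serves only to control the error.

### 3.2 POOL: MERGING THE PREDICTED QUANTILES

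We run this procedure with independent noise on two disjoint sets of $n_0$ records and obtain $\widehat\theta,\widehat\theta'$. For a vector $v$, let

$$V_l=\frac1m\sum_{j\le l}v_j,\qquad 0\le l\le m,$$

and let $\overline V$ be the greatest convex minorant of this sequence. Its slopes $\bar v_j=m(\overline V_j-\overline V_{j-1})$ form the isotonic regression of $v$.

At an input $x$, put $v=\widehat\theta\phi(x)$ and $v'=\widehat\theta'\phi(x)$. Let $\operatorname{pool}(\bar v,\bar v')$ be the $2m$ entries of $\bar v$ and $\bar v'$ in increasing order. The prediction $\widehat q(x,\cdot)$ takes these values on $2m$ equal cells of $B$. It lies in $[-1,1]$ and is nondecreasing in the level.

**Proposition 1** (Privacy)**.** *The pair $(\widehat\theta,\widehat\theta')$, and hence the function $\widehat q$, is $\mu$-GDP.*

Appendix A.1 gives the proof.

## 4 STATISTICAL GUARANTEES FOR POOLED QUANTILE LEARNING

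We begin with the gain from pooling and the cost of private optimization. These give the prediction bounds, which we then match from below.

### 4.1 THE GAIN FROM POOLING AND THE COST OF NOISE

Write $\|v\|_1=m^{-1}\sum_j|v_j|$. We measure the crossing within a fit, and combine it with the disagreement between two fits, through

$$\chi(v)=\frac1m\sum_{l=0}^m(V_l-\overline V_l),\qquad\Gamma(v,v')=\chi(v)+\chi(v')+\frac18\|\bar v-\bar v'\|_1^2.$$

**Proposition 2** (Gain from pooling)**.** *For $v,v'\in[-1,1]^m$ and $y\in[-1,1]$,*

$$\ell\{\operatorname{pool}(\bar v,\bar v'),y\}\le\frac{s(v,y)+s(v',y)}2-\frac w2\,\Gamma(v,v'),\tag{5}$$

$$\|A(v-v')\|^2\le16k\,\Gamma(v,v').\tag{6}$$

**Proposition 3** (Cost of private optimization)**.** *For every dataset $D$, with expectations over the noise,*

$$\mathbb ES_D(\widehat u)-\min_{\mathcal C}S_D\le\mathbb E\langle\xi,\widehat u\rangle+\frac4n.\tag{7}$$

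The second fit $\widehat u'$ is independent of $\xi$, so $\mathbb E\langle\xi,\widehat u\rangle=\mathbb E\langle\xi,\widehat u-\widehat u'\rangle$. Privacy can therefore be costly only when the fits disagree, and in that case Equation (5) recovers part of the loss. Appendices A.2 and A.3 prove the two propositions.

### 4.2 ORDERED CURVES: A SECOND-ORDER PRIVACY COST

The sampling error in all our bounds is

$$\mathcal E_n=\min\left\{\frac{pL^2}{wn},\ \frac{bL}{\sqrt n}\right\}.$$

**Theorem 4** (Prediction error against ordered curves)**.** *Use $\Theta_{\rm ord}$, and let $m$ be the largest power of two not exceeding $n$. For every $P$,*

$$\mathbb E\mathcal R_B(\widehat q)-\inf_{\mathcal Q_{\rm ord}}\mathcal R_B\le C\mathcal E_n+C\min\left\{\frac{b\sqrt p\,L^{5/2}}{n\mu},\ \inf_{\lambda>0}\left[\lambda b^2+\frac{L^6\operatorname{tr}\{(\Sigma+\lambda I)^{-1}\}}{wn^2\mu^2}\right]\right\}.\tag{8}$$

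The learner uses neither $\Sigma$ nor $\lambda$. It has no smoothing bandwidth or regularization strength to select.

**Comparison with DP-ShareQ.** Suppose $\phi$ has a constant coordinate $\phi_0>0$. Let $\mathcal A_B$ be the infimum of $\mathcal R_B(q)-\mathcal R_B(q^*)$ over curves $q=\phi^\top\beta+d$ with $\|\beta\|\le B_0$ and $d$ nondecreasing. In the symmetric model of Anonymous (2027) with $\|\beta_*\|\le B_0$, this is their approximation cost.

**Corollary 5** (Shared curves)**.** *Put $R=1+2B_0$. Apply the learner of Theorem 4 to $Y/R$ with $b=1/\phi_0$, and multiply its output by $R$. For every $P$ with invertible $\Sigma$,*

$$\mathbb E\mathcal R_B(\widehat q)-\mathcal R_B(q^*)\le\mathcal A_B+\frac{CR}w\left\{\frac{pL^2}n+\frac{L^6\operatorname{tr}(\Sigma^{-1})}{n^2\mu^2}\right\}.\tag{9}$$

Equation (9) has the form of their Theorems 4 and 6. The additional terms $\mathcal E_J$ and $\mathcal E_C$ of those theorems are absent, as are their conditions on the residuals.

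### 4.3 LINEAR CURVES: COMPETING WITH THE BEST FIT AT EVERY LEVEL

Under misspecification, the best linear predictors at different levels may cross. The pooled curve competes with them as well.

**Theorem 6** (Prediction error against linear curves)**.** *Use $\Theta_{\rm lin}$.*

*(a) Let $m$ be the largest power of two not exceeding $n$. For every $P$,*

$$\mathbb E\mathcal R_B(\widehat q)-\inf_{\mathcal Q_{\rm lin}}\mathcal R_B\le C\left\{\mathcal E_n+\frac{b\sqrt p\,L^{5/2}}{n\mu}\right\}.\tag{10}$$

*(b) Given a public $\gamma>0$, let $m$ be the largest power of two not exceeding $\max\{1,\min(n,\,cw\gamma n\mu L^{-7/2})\}$. For every $P$ with $\Sigma\succeq\gamma I$,*

$$\mathbb E\mathcal R_B(\widehat q)-\inf_{\mathcal Q_{\rm lin}}\mathcal R_B\le C\left\{\mathcal E_n+\frac{L^7}{w\gamma^2n^2\mu^2}\right\}.\tag{11}$$

Taking $b=\sqrt p$ in part (a) gives $\widetilde O(p/n+p/(n\mu))$. Since $\operatorname{tr}\Sigma\le1$, well-conditioned features have $\gamma$ of order $1/p$. Part (b) then gives $\widetilde O(p/n+p^2/(n\mu)^2)$. In that case, up to logarithms, the privacy term is dominated by $p/n$ once $n\ge p/\mu^2$. Appendices A.4–A.6 prove both theorems and the corollary.

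### 4.4 OPTIMALITY OF THE RATES

**Theorem 7** (Minimax lower bound)**.** *Let $2\le p\le n\min(1,\mu)$, $1\le b\le\sqrt p$, and $0\le\gamma\le1/(12p)$. There is a feature map such that every $\mu$-GDP learner $\widetilde q$ satisfies*

$$\mathbb E\mathcal R_B(\widetilde q)-\mathcal R_B(q^*)\ge c\left[\min\left\{\frac pn,\frac b{\sqrt n}\right\}+\min\left\{\frac{b\sqrt p}{n\mu},\frac p{\gamma n^2\mu^2}\right\}\right]\tag{12}$$

*for some $P$ with $\Sigma\succeq\gamma I$ and $q^*\in\mathcal Q_{\rm ord}$, where $1/0=\infty$. Under this $P$, the response is linear in $\phi(X)$ plus an independent residual with a symmetric unimodal density.*

For a fixed band and these parameter ranges, Equation (12) is thus the minimax rate against $\mathcal Q_{\rm ord}$ up to logarithms. The learner of Theorem 4 attains it for all $\gamma$ at once. By Theorem 6, it is also the minimax rate against $\mathcal Q_{\rm lin}$ when $\gamma=0$ or $\gamma\asymp1/p$.

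The pooled curve is in general nonlinear in $\phi(x)$. This cannot be avoided.

**Proposition 8** (Linear outputs have slow rates)**.** *There is a feature map with $p=2$ such that, for $b=1$, every $\mu$-GDP learner $\widetilde q$ with values in $\mathcal Q_{\rm lin}$ satisfies*

$$\mathbb E\mathcal R_B(\widetilde q)-\inf_{\mathcal Q_{\rm lin}}\mathcal R_B\ge c\left(\frac1{\sqrt n}+\frac1{n\mu}\right)$$

*for some $P$ with $\Sigma\succeq I/16$.*

On the same distributions, Theorem 6(b) gives the square of this rate up to logarithms. Appendix A.7 proves both lower bounds.

## 5 RELATED WORK

The closest work is DP-ShareQ (Anonymous, 2027). From it we take the problem and the observation that threshold-shaped gradients need little noise. Chen & Chua (2023) study private regression at one quantile level, and Shen et al. (2025) treat one level in a correctly specified sparse model with a conditional density. Optimal worst-case rates are known for private convex optimization (Bassily et al., 2019) and for Lipschitz linear prediction (Arora et al., 2022). Second-order privacy costs are known under quadratic growth (Asi et al., 2021) and in Gaussian linear regression (Cai et al., 2021). The risk considered here need not grow at all around its minimizer.

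Equation (1) is a discrete form of the dual objective of vector quantile regression, and the convex minorant appears in its analysis under misspecification (Carlier et al., 2016). Ding et al. (2025) evaluate pinball gradients at an isotonic projection for online calibration. The dyadic coordinates come from private counting (Dwork et al., 2010; Chan et al., 2011). Equation (4) combines iterative localization (Feldman et al., 2020) with a linear tilt, as in objective perturbation (Chaudhuri et al., 2011).

Integrated pinball loss is quadratic in the predicted distribution function, a fact used for online aggregation by V'yugin & Trunov (2019). Obtaining fast rates by averaging well-separated candidates is a principle of non-private aggregation (Audibert, 2007; Mendelson, 2017). We use that principle to absorb privacy noise. Our lower bounds use the coupling form of Assouad's method (Acharya et al., 2021), with a coordinate design like that of Arora et al. (2022).

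## 6 LIMITATIONS AND CONCLUSION

Our bounds hold in expectation, and we have not optimized their logarithmic factors. The analysis assumes exact solutions of the $2T$ strongly convex problems in Equation (4). We report no experiments and make no claim about accuracy relative to DP-ShareQ at small sample sizes. Theorem 6(b) needs a public eigenvalue bound, and against crossing comparators our upper and lower bounds can differ when $0<\gamma\ll1/p$.

Pooling two private fits gives a parametric sampling error and a second-order privacy cost for a whole conditional quantile function. Neither shared quantile spacing nor regularity of the residuals is required.

## A PROOFS OF THE MAIN GUARANTEES

We first prove the three propositions about the algorithm. We then control discretization and sampling error, assemble the upper bounds, and prove the lower bounds.

### A.1 PRIVACY OF THE TWO FITS

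We use the following facts from Dong et al. (2022). Adding isotropic Gaussian noise of standard deviation $\sigma_0$ to a statistic of Euclidean sensitivity $\Delta_0$ is $(\Delta_0/\sigma_0)$-GDP. Squared GDP parameters add under adaptive composition, and postprocessing preserves GDP.

*Proof of Proposition 1.* Condition on $\xi,z_1,\dots,z_{t-1}$. On neighboring datasets, the objectives in Equation (4) are $\kappa_t$-strongly convex and their difference is $(2G/n_0)$-Lipschitz. Adding the two strong convexity inequalities shows that their minimizers $u,\tilde u$ satisfy

$$\kappa_t\|u-\tilde u\|^2\le(2G/n_0)\|u-\tilde u\|.$$

The sensitivity is thus $2G/(n_0\kappa_t)$, and the noise has standard deviation $\sigma/(2\kappa_t)$. Releasing $z_t$ has GDP parameter $4G/(n_0\sigma)=\mu/\sqrt T$, so each fit is $\mu$-GDP. A replaced record enters at most one fit. □

### A.2 THE GAIN FROM POOLING

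*Proof of Proposition 2.* **Isotonic step.** Put $e_l=V_l-\overline V_l\ge0$. Then $e_0=e_m=0$ and $e_j-e_{j-1}=(v_j-\bar v_j)/m$. The entries of $\bar v$ are averages of entries of $v$, so $|e_j-e_{j-1}|\le2/m$. Equation (1) can be written as

$$s(v,y)=V_m-\frac y2-\min_l\Big(V_l-\frac{ly}m\Big)-\frac1m\sum_j\tau_jv_j.$$

The sequences $V$ and $\overline V$ have the same affine minorants, so the minimum does not change when $V$ is replaced by $\overline V$. Summation by parts gives

$$s(v,y)-s(\bar v,y)=-\sum_{j=1}^m\tau_j(e_j-e_{j-1})=\frac wm\sum_{j=1}^{m-1}e_j.$$

Since $\bar v$ is nondecreasing,

$$s(v,y)=\ell(\bar v,y)+w\chi(v).\tag{13}$$

**Merging step.** Consider a nondecreasing vector with entries in $[-1,1]$, and let $F$ be the empirical CDF of its entries. Its step curve equals $F^{-1}(r)$ at level $a+wr$, for almost every $r\in(0,1)$. We use

$$\rho_\tau(y-t)=(t-y)_++\tau(y-t),\qquad\int_0^1rF^{-1}(r)\,dr=\frac12-\frac12\int_{-1}^1F(t)^2\,dt.$$

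The loss of the vector is therefore

$$\int\{(t-y)_+-at\}\,dF(t)+\frac{y-w}2+\frac w2\int_{-1}^1F(t)^2\,dt.$$

Let $F,F'$ correspond to $\bar v,\bar v'$. The pooled vector has CDF $(F+F')/2$, so its loss is

$$\frac{\ell(\bar v,y)+\ell(\bar v',y)}2-\frac w8\int_{-1}^1(F-F')^2.$$

By Cauchy–Schwarz, $\int(F-F')^2\ge\frac12(\int|F-F'|)^2=\frac12\|\bar v-\bar v'\|_1^2$. Together with Equation (13), this proves Equation (5).

**Dyadic norm.** For $I=\{l+1,\dots,r\}$, we have $\{A(v-\bar v)\}_I=e_r-e_l$. Since $e\ge0$,

$$(e_r-e_l)^2\le|e_r^2-e_l^2|\le\frac2m\sum_{j\in I}(e_j+e_{j-1}).$$

The intervals on one scale partition $\{1,\dots,m\}$. The restriction of $A(v-\bar v)$ to that scale thus has norm at most $2\sqrt{\chi(v)}$, and likewise for $v'$. The restriction of $A(\bar v-\bar v')$ has norm at most $\|\bar v-\bar v'\|_1$. By Cauchy–Schwarz, the square of the sum of these three bounds is at most $(4+4+8)\Gamma(v,v')$. Summing over the $k$ scales proves Equation (6). □

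### A.3 ERROR OF THE TILTED UPDATES

*Proof of Proposition 3.* Define

$$\psi(\xi)=\max_{u\in\mathcal C}\{\langle\xi,u\rangle-S_D(u)\}+\min_{\mathcal C}S_D,\qquad F(u)=S_D(u)-\min_{\mathcal C}S_D-\langle\xi,u\rangle+\psi(\xi).$$

Thus $F\ge0$ is the suboptimality for the tilted objective. Let $\Psi(r)=\mathbb E\psi(\sqrt{\nu r}\,Z)$. Evaluating the maximum at a minimizer of $S_D$ shows that $\Psi\ge0$. Put $\overline\Psi=\mathbb E\psi(\xi)=\mathbb E\Psi(\Lambda)$.

**Effect of additional noise.** Since $T^2\sigma^2=\nu/4$, the matrix $\xi+T\zeta_t$ has the law of $\sqrt{\nu(\Lambda+1/4)}\,Z$. The exponential law of $\Lambda$ and $\Psi\ge0$ give

$$\mathbb E\psi(\xi+T\zeta_t)=\int_{1/4}^\infty\Psi(r)e^{1/4-r}\,dr\le(1+\alpha)\overline\Psi,\qquad\alpha=e^{1/4}-1.\tag{14}$$

**One update.** Substitute $z_t=u_t+\zeta_t/\kappa_{t+1}$ in Equation (4). Then $u_{t+1}$ minimizes $F(u)-\langle\zeta_t,u-u_t\rangle+\frac12\kappa_{t+1}\|u-u_t\|^2$ over $\mathcal C$. Comparison with $u_t$ yields

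$$F(u_{t+1})\le F(u_t)+\langle\zeta_t,u_{t+1}-u_t\rangle.$$

Independence gives $\mathbb E\langle\zeta_t,u_t\rangle=0$. The definition of $\psi$ gives

$$T\langle\zeta_t,u_{t+1}\rangle\le F(u_{t+1})+\psi(\xi+T\zeta_t)-\psi(\xi).$$

Write $F_t=\mathbb EF(u_t)$. Taking expectations and using Equation (14), we obtain

$$(1-1/T)(F_{t+1}+\alpha\overline\Psi)\le F_t+\alpha\overline\Psi.$$

**Iteration.** Every $u\in\mathcal C$ has $\|u\|^2\le b^2\sum_{i\ge0}2^{-i}=2b^2$. Comparing $u_1$ with a minimizer of $F$ gives $F_1\le\kappa_1b^2=1/n$. Since $(1-1/T)^{-(T-1)}\le e$ and $e\alpha<1$,

$$F_T\le e(F_1+\alpha\overline\Psi)\le e/n+\overline\Psi.$$

The term $\overline\Psi$ also appears in the definition of $F_T$. Cancelling it leaves

$$\mathbb E\{S_D(u_T)-\langle\xi,u_T\rangle\}-\min_{\mathcal C}S_D\le e/n.$$

Projection gives $\|\widehat u-u_T\|\le\|\zeta_T\|/\kappa_{T+1}$. Let $N\le2mp$ be the number of entries of $u$. Because $n\mu\ge1$ and $n\le3n_0$, we have $\sigma\le12G\sqrt T$. Replacing $u_T$ by $\widehat u$ therefore changes the left side by at most

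$$\frac{(G+\sqrt{N\nu})\sigma\sqrt N}{\kappa_{T+1}}\le\frac{300\,G^2T^2N\,nb^2}{2^T}\le\frac1n.$$

This proves Equation (7). □

### A.4 DISCRETIZING THE LEVELS

**Lemma 9** (Step approximation)**.** *We have*

$$\min_{A\Theta_{\rm ord}}S_P\le\inf_{\mathcal Q_{\rm ord}}\mathcal R_B+\frac2m,\qquad\min_{A\Theta_{\rm lin}}S_P\le\inf_{\mathcal Q_{\rm lin}}\mathcal R_B+\frac w{m^2}.$$

*Proof.* Since $s\le\ell$, it suffices to find step curves with the stated pinball risks. Let $\tau_j^-,\tau_j^+$ be the endpoints of cell $j$.

For an ordered curve $q$, use its value at $\tau_j$ throughout cell $j$. The loss on that cell changes by at most $q(x,\tau_j^+)-q(x,\tau_j^-)$. These increments sum to at most two, and each cell has weight $1/m$.

For the linear class, write

$$R_\tau(\beta)=\mathbb E\rho_\tau\{Y-\phi(X)^\top\beta\}=R_0(\beta)+\tau J(\beta),\qquad J(\beta)=\mathbb E\{Y-\phi(X)^\top\beta\}.$$

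Let $\beta_\tau$ minimize $R_\tau$ over $\mathcal K$. Adding the optimality inequalities at two levels shows that $J(\beta_\tau)$ is nonincreasing in $\tau$. Its total decrease is at most two. For $\tau$ in cell $j$, optimality at $\tau_j$ gives

$$R_\tau(\beta_{\tau_j})-R_\tau(\beta_\tau)\le(\tau-\tau_j)\{J(\beta_{\tau_j})-J(\beta_\tau)\}\le\frac w{2m}\{J(\beta_{\tau_j^-})-J(\beta_{\tau_j^+})\}.$$

The step curve with rows $\beta_{\tau_j}$ thus has risk at most $w^{-1}\int_B\min_{\mathcal K}R_\tau\,d\tau+w/m^2$. The first term is a lower bound on the risk of every curve in $\mathcal Q_{\rm lin}$. □

Letting $m\to\infty$ in the last argument also shows that $\inf_{\mathcal Q_{\rm lin}}\mathcal R_B=w^{-1}\int_B\min_{\mathcal K}R_\tau\,d\tau$.

### A.5 SAMPLING ERROR OF ONE FIT

We split the loss into a linear part and a nonnegative remainder. The disagreement between the fits controls the linear part, and a covering argument controls the remainder.

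**Linearization at the optimum.** Let $u^*$ minimize $S_P$ over $\mathcal C$. Consider randomized rules that attach to a record $(X,Y)$ an index $U$ attaining the maximum in Equation (2) at $u^*$. The conditional laws of such indices form a weakly compact convex subset of $L^2(P;\mathbb R^{m+1})$. The matrices $\mathbb E[g_U\phi(X)^\top]$ therefore form a compact convex set.

By dominated convergence, the support function of this set is the directional derivative of $S_P$ at $u^*$. That derivative is nonnegative in each direction $u-u^*$ with $u\in\mathcal C$. The minimax theorem gives one rule for which

$$M=\mathbb E[g_U\phi(X)^\top]\quad\text{satisfies}\quad\langle M,u-u^*\rangle\ge0\quad\text{for all }u\in\mathcal C.\tag{15}$$

For the analysis only, attach such an index independently to each record. Let $P$ and $P_D$ denote population and empirical means over the augmented records, and put $M_D=P_D[g_U\phi^\top]$.

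For $u=A\theta$, let $V_l$ be the partial sums of $\theta\phi(x)$ as in Section 3.2, and define

$$r_u(x,y,U)=\max_l\{V_U-V_l+(l-U)y/m\}\in[0,2].$$

This is the maximum in Equation (2) minus its term with index $U$. Hence $r_{u^*}=0$ almost surely, and

$$f(u;x,y)-f(u^*;x,y)=\langle g_U\phi(x)^\top,u-u^*\rangle+r_u(x,y,U).\tag{16}$$

**Lemma 10** (Remainder)**.** $\mathbb E\sup_{u\in\mathcal C}(Pr_u-4P_Dr_u)\le CpL^2/n$.

*Proof.* Fix $0<\epsilon\le1$. Choose at most $2/\epsilon$ indices so that every $l\in\{0,\dots,m\}$ is within $\epsilon m$ of one of them. Partition the ball of radius $b$ into at most $(3b/\epsilon)^p$ sets of diameter at most $2\epsilon$. Group the parameters by the sets that contain $m^{-1}\sum_{j\le l}\theta_j$ at the chosen indices.

Since $|V_l-V_{l-1}|\le1/m$, two parameters in one group have partial sums within $4\epsilon$ at every $l$ and $x$. Their remainders differ by at most $8\epsilon$.

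For $0<t\le2$, take $\epsilon=t/32$. The number $K_t$ of groups satisfies $\log K_t\le(64p/t)\log(96b/t)$. Choose a representative $\tilde u$ of each group and put $E_{\tilde u}=\{r_{\tilde u}>3t/4\}$. For every $u$ in that group,

$$\{r_u>t\}\subseteq E_{\tilde u}\subseteq\{r_u>t/2\}.$$

Any fixed event $E$ satisfies

$$\mathbb E\exp\Big[\frac{n_0}2\{P(E)-2P_D(E)\}\Big]\le\exp\{n_0P(E)(e^{-1}-1/2)\}\le1.$$

Summing over representatives and applying Jensen's inequality gives

$$\mathbb E\sup_u\{P(r_u>t)-2P_D(r_u>t/2)\}\le\frac{2\log K_t}{n_0}.$$

Integrate over $t\in[1/n,2]$. The omitted interval contributes at most $1/n$ to $Pr_u$, and $2\int_0^\infty P_D(r_u>t/2)\,dt=4P_Dr_u$. The expectation in the lemma is therefore at most

$$\frac1n+\frac{128p}{n_0}\log(96bn)\log(2n).\qquad\square$$

For a fresh input $X$, define the two numbers

$$\overline\Gamma=\mathbb E\,\Gamma\{\widehat\theta\phi(X),\widehat\theta'\phi(X)\},\qquad\Pi=\max\{0,\mathbb E\langle\xi,\widehat u\rangle\}.$$

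**Lemma 11** (Surrogate risk)**.** $\mathbb ES_P(\widehat u)-S_P(u^*)\le4\Pi+w\overline\Gamma/4+C\mathcal E_n$.

*Proof.* We prove the bound for each of the two terms in $\mathcal E_n$.

**First term.** Put $W=M-M_D$. By Equations (15) and (16),

$$\begin{aligned}S_P(\widehat u)-S_P(u^*)&\le4\langle M,\widehat u-u^*\rangle+Pr_{\widehat u}\\&=4\{S_D(\widehat u)-S_D(u^*)\}+4\langle W,\widehat u-u^*\rangle+(Pr_{\widehat u}-4P_Dr_{\widehat u}).\end{aligned}$$

Proposition 3 and Lemma 10 bound the expected sum of the first and third terms by $4\Pi+CpL^2/n$. The matrix $W$ is centered and independent of the second fit, so

$$\mathbb E\langle W,\widehat u-u^*\rangle=\mathbb E\langle W,\widehat u-\widehat u'\rangle.$$

The rows of $W$ lie in the range of $\Sigma$ almost surely. With $\Sigma^+$ the pseudoinverse, independence of the records and Equation (6) give

$$\mathbb E\|W(\Sigma^+)^{1/2}\|^2\le\frac{2k}{n_0}\mathbb E[\phi^\top\Sigma^+\phi]\le\frac{2kp}{n_0},\qquad\mathbb E\|(\widehat u-\widehat u')\Sigma^{1/2}\|^2=\mathbb E\|(\widehat u-\widehat u')\phi(X)\|^2\le16k\overline\Gamma.$$

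By Cauchy–Schwarz and Young's inequality,

$$4\,\mathbb E\langle W,\widehat u-\widehat u'\rangle\le4\sqrt{32k^2p\,\overline\Gamma/n_0}\le\frac{w\overline\Gamma}4+\frac{512k^2p}{wn_0}.$$

**Second term.** We use the vector contraction inequality (Maurer, 2016). For $G$-Lipschitz functions $F_i$ on a Euclidean space, any family of vector tuples $(a_i)$, and independent random signs,

$$\mathbb E\sup_a\sum_i\epsilon_iF_i(a_i)\le\sqrt2\,G\,\mathbb E\sup_a\sum_{i,I}\epsilon_{iI}a_{iI}.$$

Apply it after symmetrization, with $a_i=A\theta\phi(x_i)$. Each $j$ lies in $k$ dyadic intervals, so

$$\mathbb E\sup_{\mathcal C}(S_P-S_D)\le\frac{4\sqrt k}{n_0}\cdot\frac bm\sum_j\mathbb E\Big\|\sum_i\sum_{I\ni j}\epsilon_{iI}\phi(x_i)\Big\|\le\frac{4kb}{\sqrt{n_0}}.$$

Since $\mathbb ES_D(u^*)=S_P(u^*)$, Proposition 3 bounds the excess surrogate risk by $\Pi+4/n+4kb/\sqrt{n_0}$. □

### A.6 PREDICTION ERROR OF THE POOLED CURVE

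The two fits have the same distribution. Equation (5) and Lemma 11 therefore give

$$\mathbb E\mathcal R_B(\widehat q)\le\min_{\mathcal C}S_P+C\mathcal E_n+\Big(4\Pi-\frac w4\overline\Gamma\Big).\tag{17}$$

It remains to bound the term in parentheses.

**First-order bound.** Let $\xi_I\in\mathbb R^p$ be the rows of $\xi$, and put $\eta_j=\sum_{I\ni j}\xi_I$. Then $\langle\xi,A\theta\rangle=m^{-1}\sum_j\eta_j^\top\theta_j$. Conditional on $\Lambda$, each $\eta_j$ has law $N(0,k\nu\Lambda I_p)$. Hence

$$\Pi\le b\sqrt{k\nu p}\le\frac{Cb\sqrt p\,L^{5/2}}{n\mu}.\tag{18}$$

**Second-order bound.** Let $H=(\Sigma+\lambda I)^{-1}$, where $\lambda=0$ is allowed if $\Sigma$ is invertible. For a fresh input $X$, put

$$v=\widehat\theta\phi(X),\qquad v'=\widehat\theta'\phi(X),\qquad h_j=\eta_j^\top H\phi(X),\qquad h_*=\max_j|h_j|.$$

Using $I=H\Sigma+\lambda H$ and the independence of $\xi$ and $\widehat\theta'$, we obtain

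$$\mathbb E\langle\xi,\widehat u\rangle=\frac1m\sum_j\mathbb E[h_j(\bar v_j-\bar v_j')]+\frac\lambda m\sum_j\mathbb E[\eta_j^\top H(\widehat\theta_j-\widehat\theta_j')]+\Upsilon,\tag{19}$$

where the crossing term is

$$\Upsilon=\frac1m\sum_j\mathbb E\big[h_j\{(v_j-\bar v_j)-(v_j'-\bar v_j')\}\big].$$

Conditional on $(\Lambda,X)$, each $h_j$ is centered Gaussian with variance $\varsigma^2=k\nu\Lambda\|H\phi(X)\|^2$. When $\varsigma>0$, the conditional mean of $\exp\{h_j^2/(4\varsigma^2)\}$ is $\sqrt2$. Jensen's inequality then bounds the conditional mean of $h_*^2$ by $4\varsigma^2\log(\sqrt2m)\le3k\varsigma^2$. Thus

$$\mathbb Eh_*^2\le3k^2\nu\operatorname{tr}(\Sigma H^2).$$

The first term in Equation (19) is at most $\mathbb E[h_*\|\bar v-\bar v'\|_1]\le\{24k^2\nu\operatorname{tr}(\Sigma H^2)\overline\Gamma\}^{1/2}$. The second is at most $2\lambda b\{k\nu\operatorname{tr}(H^2)\}^{1/2}$. Young's inequality and the identity $\operatorname{tr}(\Sigma H^2)+\lambda\operatorname{tr}(H^2)=\operatorname{tr}H$ yield

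$$4\Pi\le\frac w8\overline\Gamma+\lambda b^2+\frac{Ck^2\nu}w\operatorname{tr}H+4|\Upsilon|.\tag{20}$$

By Equation (3), $k^2\nu\le CL^6/(n\mu)^2$.

*Proof of Theorem 4.* On $\Theta_{\rm ord}$ we have $v=\bar v$ and $v'=\bar v'$, so $\Upsilon=0$. Insert Equation (18) or Equation (20) in Equation (17). Lemma 9 adds at most $4/n\le4\mathcal E_n$. □

*Proof of Corollary 5.* If $\|\beta\|\le B_0$, the residual $Y-\phi(X)^\top\beta$ lies in $[-1-B_0,1+B_0]$. Clipping $d$ to this interval preserves its order and does not increase the loss. The resulting curve is bounded by $R$, and its coefficient vectors have norm at most $B_0+(1+B_0)/\phi_0\le R/\phi_0$. After division by $R$, it belongs to $\mathcal Q_{\rm ord}$. Apply Theorem 4, let $\lambda\downarrow0$, and use the positive homogeneity of pinball loss. □

*Proof of Theorem 6.* Part (a) follows from Equations (17) and (18) and Lemma 9.

For part (b), take $\lambda=0$. Then $\operatorname{tr}H=\operatorname{tr}(\Sigma H^2)\le\gamma^{-2}$, because $\operatorname{tr}\Sigma\le1$. If $m=1$, then $\Upsilon=0$. Suppose $m\ge2$. Summation by parts with the sequence $e$ of Appendix A.2, and the bound $|v_j-\bar v_j|\le2$, give

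$$\Big|\frac1m\sum_jh_j(v_j-\bar v_j)\Big|=\Big|\sum_{j<m}(h_{j+1}-h_j)e_j\Big|\le\min\{2mh_*\chi(v),\ 2h_*\}.$$

The same holds for $v'$. Use the first bound when $h_*\le h_0:=w/(64m)$, and the second otherwise. This gives

$$4|\Upsilon|\le\frac w8\overline\Gamma+16\,\mathbb E[h_*\mathbf 1\{h_*>h_0\}].$$

Conditional on $X$, each $h_j$ is a Gaussian variable with exponentially distributed variance. It is therefore Laplace, with scale

$$\|H\phi(X)\|\sqrt{k\nu/2}\le\varrho:=\gamma^{-1}\sqrt{k\nu/2}\le\frac{CL^{5/2}}{\gamma n\mu}.$$

Since $m\le cw\gamma n\mu L^{-7/2}$, a sufficiently small $c$ ensures $h_0/\varrho\ge L\ge\max(1,\log n)$. Summing the Laplace tail expectations over $j$ gives

$$\mathbb E[h_*\mathbf 1\{h_*>h_0\}]\le m(h_0+\varrho)e^{-h_0/\varrho}\le\frac{2mh_0}n\le\frac1{32n}.$$

In both cases for $m$, Equation (20) now yields

$$4\Pi-\frac w4\overline\Gamma\le\frac{CL^6}{w\gamma^2n^2\mu^2}+\frac1n.$$

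Finally, $m\ge\frac12\min(n,cw\gamma n\mu L^{-7/2})$. The discretization error in Lemma 9 is thus at most $4/n^2+CL^7/(w\gamma^2n^2\mu^2)$. Substitution in Equation (17) proves Equation (11). □

### A.7 LOWER BOUNDS

**A testing bound.** For record distributions $P_+,P_-$, let $\mathsf h^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$. The corresponding output laws $Q_+,Q_-$ of a $\mu$-GDP learner satisfy

$$\operatorname{TV}(Q_+,Q_-)\le\min\Big\{\sqrt n\,\mathsf h,\ \frac{n\mu}2\operatorname{TV}(P_+,P_-)\Big\}.\tag{21}$$

The first bound is the Hellinger bound for product measures. For the second, couple the samples so that they differ in $n\operatorname{TV}(P_+,P_-)$ records on average. Each replacement changes the output law in total variation by at most $\operatorname{TV}\{N(0,1),N(\mu,1)\}\le\mu/2$.

We also use the two-point inequality. If two nonnegative losses sum to at least $\Delta$ for every output, the average of their expectations under $Q_+$ and $Q_-$, respectively, is at least $\Delta\{1-\operatorname{TV}(Q_+,Q_-)\}/2$. Note that at least half of the band $B$ lies in $[1/4,3/4]$.

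*Proof of Theorem 7.* **The family.** Let $d=p-1$ and $\mathcal X=\{0,\dots,d\}$. In the standard basis $\mathbf e_0,\dots,\mathbf e_d$, put $\phi(0)=\mathbf e_0/\sqrt2$ and $\phi(j)=(\mathbf e_0+\mathbf e_j)/\sqrt2$ for $j\ge1$. Give each $j\ge1$ probability $\alpha\le1/(2d)$. Using $\beta_j^2\le2(\beta_0+\beta_j)^2+2\beta_0^2$, we find

$$\alpha\|\beta\|^2\le3d\alpha\beta_0^2+2\alpha\sum_{j\ge1}(\beta_0+\beta_j)^2\le6\beta^\top\Sigma\beta.$$

Thus $\Sigma\succeq(\alpha/6)I$. Set

$$t=\frac17\min\Big\{1,\max\Big(\frac1{\sqrt{n\alpha}},\frac1{n\alpha\mu}\Big)\Big\},\qquad\delta=\min\Big\{\frac t2,\frac b{2\sqrt d}\Big\},\qquad r=\frac\delta t\le\frac12.$$

For $\omega\in\{-1,1\}^d$ and $\omega_0=0$, let $Y=\delta\omega_X+rE$. Here $E$ is independent of $X$ and has density $\cos^2(\pi z/2)$ on $[-1,1]$. Then $|Y|\le1$. The coefficients of $q^*$ have squared norm at most $2r^2+2d\delta^2\le b^2$, so $q^*\in\mathcal Q_{\rm ord}$.

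**Separation.** At levels in $[1/4,3/4]$, the quantiles of $E$ lie in $[-1/3,1/3]$. The density of $E$ is at least $1/2$ on $[-1/2,1/2]$, and $\delta/r\le1/6$. A prediction at distance at least $\delta$ from the true conditional quantile therefore has conditional excess loss at least $\delta^2/(4r)$. At an input $j\ge1$, every prediction is this far away for one of the two signs of $\omega_j$. The two conditional excess risks over the band thus sum to at least $\delta^2/(8r)=\delta t/8$.

**Testing.** Flipping $\omega_j$ shifts the standardized response at input $j$ by $2t$. The square root of the density of $E$ has a derivative with squared $L^2$ norm $\pi^2/4$, so $\mathsf h^2\le\pi^2\alpha t^2$. The density is unimodal with maximum one, so the total variation distance for one record is at most $2\alpha t$. Equation (21) bounds the distance between the output laws by

$$t\min\{\pi\sqrt{n\alpha},\ n\alpha\mu\}\le\pi/7<1/2.$$

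Average over $\omega$ and sum over the inputs $j\ge1$. The input $0$ contributes a nonnegative amount, so some $\omega$ has expected excess risk at least

$$\frac{d\alpha\,\delta t}{32}=\frac{d\alpha}{64}\min\Big\{t^2,\frac{bt}{\sqrt d}\Big\}.\tag{22}$$

**Choice of the input probabilities.** First take $\alpha=1/(2d)$, which is at least $6\gamma$. Then $t\ge\sqrt{d/n}/7$, and Equation (22) is at least $c\min\{p/n,b/\sqrt n\}$.

Next take $\alpha=\max\{6\gamma,1/(2n\mu)\}$, which is at most $1/(2d)$ by assumption. Then $t\ge1/(14n\alpha\mu)$, and Equation (22) is at least

$$c\min\Big\{\frac p{\gamma n^2\mu^2},\ \frac p{n\mu},\ \frac{b\sqrt p}{n\mu}\Big\}.$$

The middle term can be dropped because $b\le\sqrt p$. The larger of the two lower bounds is at least their average, which proves Equation (12). □

*Proof of Proposition 8.* Let $\mathcal X=\{-1,0,1\}$, $\phi(x)=(1,x)/\sqrt2$, and $Y=|X|/2$. With $\epsilon=\max\{n^{-1/2},(n\mu)^{-1}\}/16\le1/16$, define

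$$P_\pm(X=0)=\tfrac34,\qquad P_\pm(X=1)=\tfrac18\pm\epsilon,\qquad P_\pm(X=-1)=\tfrac18\mp\epsilon.$$

The matrix $\Sigma$ has diagonal $(1/2,1/8)$ and off-diagonal entry $\pm\epsilon$, so $\Sigma\succeq I/16$.

Fix $\tau\in[1/4,3/4]$. Under $(P_++P_-)/2$, symmetry and convexity show that some optimal affine predictor has slope zero. Zero is a $\tau$-quantile of $Y$, so the least risk of an affine predictor is $\tau/8$. Under $P_\pm$, the predictor $\pm x/2$ has coefficients in $\mathcal K$ and risk $\tau(1/8-\epsilon)$. The excess risks of any affine predictor under $P_+$ and $P_-$ thus sum to at least $2\tau\epsilon\ge\epsilon/2$.

At all other levels, a curve in $\mathcal Q_{\rm lin}$ has nonnegative excess risk over the best coefficient in $\mathcal K$. By the identity following Lemma 9, its two excess risks over the band sum to at least $\epsilon/4$. Finally, $\mathsf h^2\le32\epsilon^2$ and $\operatorname{TV}(P_+,P_-)=2\epsilon$, so Equation (21) gives $\operatorname{TV}(Q_+,Q_-)\le1/2$. Under one of the two distributions, the expected excess risk is therefore at least $\epsilon/16$. □
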